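# Width-Aware Black-Box Optimization: The Sample–Query Trade-off for Generalizing from a Convex Basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware black-box optimization rests on the belief that the shape of the training loss, probed through its values, reveals which solutions generalize. We determine how far this is true when the losses are convex and Lipschitz on an unknown region of bounded diameter that contains all near-minimizers. The learner receives a training minimizer in $\mathbb R^d$, makes $Q$ queries to the full-batch training loss, and knows that the region lies within distance $R\le\infty$ of the origin. For a fixed accuracy and fixed basin parameters, we prove that the minimax sample complexity is
$$\Theta\big(1+\min\{R,\sqrt{d/\log Q}\}\big)$$
when $d$ is large and $\log Q\ge\log^3d$. The same formula holds up to a factor $O(\log d)$ down to a polynomial query budget. Norm regularization attains the first term of the minimum. The second is attained by a new Width-Aware Black-box Optimization (WABO) algorithm, which finds the mean of the widest search distribution on the low-loss set and takes one proximal step. It uses no norm penalty or prior. Flatness in this sense reduces the $\Theta(d)$ samples of empirical risk minimization to $O(\sqrt d)$ with polynomially many queries, and gives the optimal dimension-free rate with exponentially many. The lower bound covers all learners in this model, using losses that need not be convex outside the region. For globally convex losses we prove it for learners that query near the given minimizer.

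## 1 Introduction

We study the learning problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{z\sim\mathcal P}\,\ell(x;z),\tag{1}$$
in which the data are accessible only through values of the training loss $F_S(x)=\frac1n\sum_{i=1}^n\ell(x;z_i)$ on an i.i.d. sample $S$. Prompt tuning through an inference interface is a motivating example [4].

Minimizing $F_S$ is not enough. Even for convex Lipschitz losses, the minimizer can overfit until $n$ is proportional to $d$ [6, 7]. A popular remedy is to prefer flat minima [3], as sharpness-aware minimization (SAM) does [2]. Ye et al. [1] brought this idea to the black-box setting. Their SABO method works with Gaussian search distributions and measures sharpness in a Kullback–Leibler (KL) neighborhood.

For convex losses, [1] states a generalization bound whose complexity term contains neither the dimension nor the norm of the solution. Such a bound for a learned solution would mean that the shape of the training loss is enough for generalization, wherever that shape is located. Their bound does not extend to data-dependent solutions (Remark 4.6), and minima that are flat in the sense of SAM can overfit [5]. This leaves the underlying question: *how much generalization can be obtained from the shape of the training loss, and how many queries does it cost?*

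We answer this question for losses with a convex basin of bounded diameter (Assumption 2.1), starting from a given training minimizer. We keep two ingredients of SABO, a search distribution and a Gaussian perturbed in KL divergence, but the Gaussian now describes the *directions* in which the basin is probed. The KL radius $\rho$ then sets an exchange rate: about $\sqrt d/\rho$ samples and $e^{O(\rho^2)}\mathrm{poly}(d)$ queries suffice. The contributions are the following.

- We introduce WABO, whose solution moves with the loss under translations. For fixed basin parameters its excess risk is $O(1/\sqrt n+\sqrt d/n)$ with polynomially many queries, and $O(1/\sqrt n)$ with $e^{O(d)}\mathrm{poly}(n)$ queries.
- We prove a lower bound at constant accuracy for every randomized full-batch learner. With too few samples, every query shows a round cone centered at a solution that overfits.
- Together these determine the minimax sample complexity at constant accuracy, up to constants when $\log Q\ge\log^3d$ and up to $O(\log d)$ for large enough polynomial budgets. In particular, without knowledge of the location of the basin, dimension-free learning in this model takes $e^{\Theta(d)}$ queries.

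**Notation and Symbols.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B(a,r)$ is a closed ball. A compact convex set $K$ has support function $h_K(g)=\max_{y\in K}\langle y,g\rangle$. For almost every $g$ the maximizer is unique and equals $\nabla h_K(g)$. We write $d_H$ for the Hausdorff distance, $\gamma=\mathcal N(0,I_d)$, and $F^*=\inf F$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Background

**Learning from a Black-Box Training Loss.** Losses are measurable, and integrable in $z$. We require convexity only around the solutions.

**Assumption 2.1.** There are $H,B,D>0$ and a compact convex set $U$ of diameter at most $D$ such that:

1. every $\ell(\cdot;z)$ is convex and $H$-Lipschitz on $U$;
2. for every training set $S$, $\inf F_S$ is finite and the *basin* $K_S=\{x\in\mathbb R^d:F_S(x)\le\inf F_S+B\}$ lies in the interior of $U$.

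Put $\kappa=HD/B$. The basin is compact and convex, and $F_S$ has a minimizer $x_S$. A ray from $x_S$ leaves $K_S$ before it leaves $U$, so
$$\mathbb B(x_S,B/H)\subseteq K_S\subseteq\mathbb B(x_S,D).\tag{2}$$

A *$Q$-query learner* knows $n,d,H,B,D$ and a radius $R\le\infty$ with $U\subseteq\mathbb B(0,R)$. It does not know $U$, $\ell$ or $S$. It receives an arbitrary minimizer $x_S$, evaluates $F_S$ at up to $Q$ adaptively chosen points, and outputs a point of $\mathbb R^d$. It may use randomness and unlimited computation. We call it *$r$-local* if its queries always lie in $\mathbb B(x_S,r)$.

Convex 1-Lipschitz losses $f$ on the unit ball are a special case. The extension $\ell(x;z)=\min_{\|y\|\le1}\{f(y;z)+3\|x-y\|\}$ has the same minimizers and satisfies Assumption 2.1 with $(H,B,D)=(3,1,10)$. By [7, Theorem 1], returning $x_S$ can therefore incur constant excess risk when $d=6n$.

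**Sharpness-Aware Black-Box Optimization.** With $p_\theta=\mathcal N(\mu,\Sigma)$, the objective of [1] is
$$\min_\theta\ \max_{\theta':\,\mathrm{KL}(p_{\theta'}\|p_\theta)\le\rho^2}\ \mathbb E_{x\sim p_{\theta'}}F_S(x).\tag{3}$$
For globally convex Lipschitz losses, the inner maximum is at least $F_S(\mu)$ by Jensen's inequality and tends to $F_S(\mu)$ as $\Sigma\to0$. Solving (3) to optimality thus amounts to empirical risk minimization. Our objective rewards the search distribution for being wide.

## 3 Methodology

Section 3.1 defines the objective and reduces it to a strongly convex problem. Section 3.2 gives the algorithm. The derivation is in Appendix A.

### 3.1 Width-Aware Black-Box Optimization

Fix $\rho\in[1,\sqrt d]$ and put $\tau=\rho/D$. The *width* of a compactly supported distribution $\nu$ is
$$\mathcal W(\nu)=\sup\big\{\tau\,\mathbb E\langle y-\mathbb Ey,\,g\rangle-\mathrm{KL}(\mathrm{law}(g)\,\|\,\gamma)\big\},$$
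where the supremum is over joint laws of $(y,g)$ with $y\sim\nu$ and finite KL term. It measures how well $y$ can align with a nearly Gaussian direction. It vanishes for a point mass and is invariant under translations. We seek the widest search distribution of low training loss:
$$\max_\nu\ \mathcal W(\nu)\quad\text{s.t.}\quad\nu(K_S)=1.\tag{4}$$
SAM asks for room in every direction, whereas (4) rewards room in any direction.

For a nonempty compact convex set $K$, define
$$\Phi_K(x)=\log\mathbb E_{g\sim\gamma}\,e^{\tau(h_K(g)-\langle x,g\rangle)},\qquad q_{K,x}(dg)=e^{\tau(h_K(g)-\langle x,g\rangle)-\Phi_K(x)}\gamma(dg).$$

**Proposition 3.1.** *The function $\Phi_K$ is $\tau^2$-strongly convex. Let $\mu(K)$ be its minimizer. The law of $\nabla h_K(g)$ under $g\sim q_{K,\mu(K)}$ maximizes $\mathcal W$ among distributions on $K$, and its mean is $\mu(K)$. In particular, $\mu(K)\in K$.*

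We call $\mu_S=\mu(K_S)$ the *center* of the basin. The log-density of $q_{K_S,\mu_S}$ with respect to $\gamma$ is $\rho$-Lipschitz. By the Gaussian log-Sobolev inequality, the optimal law of directions is therefore within KL divergence $\rho^2/2$ of $\gamma$.

The training loss of the center can exceed the minimum by $B$. We remove this excess with one proximal step:
$$\hat x_S=\mathrm{prox}_S(\mu_S),\qquad\mathrm{prox}_S(a)=\arg\min_{x\in K_S}\Big\{F_S(x)+\frac\lambda2\|x-a\|^2\Big\},\qquad\lambda=\frac H{D\sqrt n}.\tag{5}$$
Both $\mu_S$ and $\hat x_S$ move with $F_S$ under every rigid motion of $\mathbb R^d$. Neither depends on an origin or an initialization.

### 3.2 Monte Carlo Formulation for WABO

Once $F_S(x_S)$ is known, one query decides membership in $K_S$. By (2), points outside $\mathbb B(x_S,D)$ need no query. Membership queries suffice to approximate $h_{K_S}$ (Lemma B.6), and we estimate the expectation in $\Phi_{K_S}$ by sampling.

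**Algorithm 1 (WABO).** *Require:* a minimizer $x_S$, KL radius $\rho$, population size $N$, tolerance $\eta$.

1. Draw i.i.d. $g_1,\dots,g_N\sim\gamma$. If $\max_j\|g_j\|^2>Nd/\eta$, return $x_S$.
2. Compute $\tilde h_j$ with $|\tilde h_j-h_{K_S}(g_j)|\le\eta/\tau$ for each $j$.
3. Find an $\eta$-approximate minimizer $\tilde\mu$ of $\log\frac1N\sum_je^{\tau(\tilde h_j-\langle x,g_j\rangle)}$ over $x\in\mathbb B(x_S,D)$.
4. Return a point $\tilde x\in K_S$ within distance $D/(8\sqrt n)$ of $\mathrm{prox}_S(\tilde\mu)$.

## 4 Analysis

We bound the number of queries, then the excess risk, and then show that the resulting trade-off is optimal. The proofs are in Appendix C.

### 4.1 Convergence Analysis of WABO

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $1\le\rho\le\sqrt d$. Put $M=e^{8\rho^2}$, $\eta=1/(1000n)$ and $N=\lceil CMd\eta^{-3}\log(Md/\eta)\rceil$. Algorithm 1 can be run as a $D$-local learner with $e^{8\rho^2}\mathrm{poly}(d,n,\log\kappa)$ queries. For every $S$, its output lies in $K_S$ and satisfies $\mathbb E\|\tilde x-\hat x_S\|\le D/(2\sqrt n)$.*

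### 4.2 Generalization Error Analysis

**Theorem 4.2.** *In the setting of Theorem 4.1, let*
$$\Gamma=\min\Bigg\{\frac{4\kappa\sqrt d}n,\ \sqrt{\frac{8\kappa\sqrt d}{\rho\,n}}\Bigg\}.$$
*Then*
$$\mathbb EF(\mu_S)-F^*\le B+HD\,\Gamma,\qquad\mathbb EF(\tilde x)-F^*\le HD\Big(\frac3{\sqrt n}+\Gamma\Big).\tag{6}$$

With $\rho=1$ the query cost is polynomial, and the excess risk is $O(1/\sqrt n+\sqrt d/n)$ for fixed $H,B,D$. With $\rho=\sqrt d$ it is $O(1/\sqrt n)$, the usual minimax rate in one dimension.

The proximal step only improves the rate. Assumption 2.1 stays true when $B$ is decreased, so for small $\varepsilon$ we may take $B=\varepsilon HD$. With $\rho=\sqrt d$, the center itself then has excess risk at most $2\varepsilon HD$ once $n\ge8/\varepsilon^3$, in every dimension.

For comparison, the standard stability argument gives the following bound for norm regularization.

**Proposition 4.3.** *Suppose Assumption 2.1 holds with $U\subseteq\mathbb B(0,R)$ and $R<\infty$. Replacing $\mu_S$ by the minimum-norm point of $K_S$ gives a $D$-local learner with $\mathrm{poly}(d,\log(n\kappa(1+R/D)))$ queries. It satisfies (6) with $\Gamma=2\sqrt{\kappa R/(Dn)}$.*

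### 4.3 Lower Bound Analysis

**Theorem 4.4.** *Let $n\ge1$, $Q\ge2$ and $r\ge8$ satisfy*
$$d\ge Cr^2n^2\big(\log Q+\log^3(2n)\big),\qquad R\ge Crn.\tag{7}$$
*For every $Q$-query learner there is a problem satisfying Assumption 2.1, with $(H,B,D)=(3,1,10)$ and $U\subseteq\mathbb B(0,R)$, on which the output has excess risk at least $0.19$ with probability at least $0.96$. Moreover:*

*(a) the losses can be chosen bounded and Lipschitz on $\mathbb R^d$, with universal constants;*

*(b) if the learner is $r$-local, they can instead be chosen convex and $3$-Lipschitz on $\mathbb R^d$.*

Here is the idea. Each possible training set has its own overfitting minimizer. Since one example has weight $1/n$, a nearly level valley must join the minimizers of neighboring training sets. However, $Q$ unguided queries have correlation only about $\sqrt{\log Q/d}$ with a given valley, and a point at distance $R$ supplies correlation about $1/R$. When both are well below $1/n$, a valley of slope $1/n$ stays invisible.

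The difficulty is to hide exponentially many valleys with losses that are individually convex and fixed before the sample is drawn. We use a multiscale embedding of training sets (Lemma B.5). It gives each example a tilt that separates training sets at distance $k$ by a margin of nearly $\sqrt k/n$. These tilts cancel exactly in the training loss.

Let $n^*(d,Q,R)$ be the least $n\ge1$ for which some $Q$-query learner has expected excess risk at most $1/10$ on every problem satisfying Assumption 2.1 with $(H,B,D)=(3,1,10)$ and $U\subseteq\mathbb B(0,R)$.

**Theorem 4.5.** *For $10\le R\le\infty$ and $Q\ge(2d)^C$,*
$$c\Bigg(1+\min\Bigg\{R,\sqrt{\frac d{\log Q+\log^3d}}\Bigg\}\Bigg)\le n^*(d,Q,R)\le C\Bigg(1+\min\Bigg\{R,\sqrt{\frac d{\log Q}}\Bigg\}\Bigg).$$
*The same bounds hold if the losses are required to be globally convex and the learners to be $10$-local.*

When $\log Q\ge\log^3d$, no learner improves by more than a constant factor on the better of norm regularization and WABO.

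**Remark 4.6.** The generalization theorem of [1, Section 4.2] bounds $F(\mu)$ by the inner maximum in (3) plus $O(\sqrt{(\rho^2+\log n)/n})$, at fixed confidence. Its proof chooses a PAC-Bayes prior near the posterior, which is not permitted when $\mu$ is learned. The conclusion can then fail. In the convex instance built for Theorem 4.4(b), $F_S(x_S)=0$ and $F(x_S)\ge0.21$ with probability at least $0.96$. At $\mu=x_S$, with $\rho$ fixed, the proposed bound tends to zero as $\Sigma\to0$ and $n\to\infty$.

## 5 Related Works

**Black-Box Optimization.** Hiding random directions from an oracle algorithm is a classical technique [13]. The closest lower bound to ours is that of Kornowski and Shamir [12]. They show that a local $Q$-query smoother of nonconvex Lipschitz functions, under a translation-invariance condition, has smoothness at least of order $\sqrt{d/\log Q}$, up to a logarithmic dependence on its output size. Theorem 4.4 uses the same concentration phenomenon, but it concerns population risk and assumes no invariance of the learner. Amir et al. [11] prove that full-batch first-order methods need $\Omega(\varepsilon^{-4})$ iterations or a dimension-dependent sample size. Their domain is a known unit ball, where polynomially many queries remove the dimension from the sample complexity.

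**Flatness and Generalization.** The PAC-Bayes bound for SAM [2] involves the norm of the solution. Zhang et al. [19] show that zeroth-order methods approach minima of small Hessian trace. Schliserman et al. [5] construct flat minima of smooth convex losses that overfit, and give stability bounds for SAM on smooth losses. Empirical minimizers have worst-case excess risk $\tilde\Theta(d/n+1/\sqrt n)$ on the unit ball [6, 8], and even a unique minimizer can overfit in linear dimension [7]. Our construction uses Feldman's device of nearly orthogonal code vectors [6] and, as in [7], attaches a code vector to each training set. The upper bounds use algorithmic stability [9, 10].

**Centers of Convex Bodies.** The Steiner point is $O(\sqrt d)$-Lipschitz in Hausdorff distance [14]. It has been used for convex body chasing [16] and computed by sampling the support function [17]. The circumcenter is $\frac12$-Hölder on bounded sets, with a dimension-free constant [15]. These facts motivated the center $\mu(K)$. Lemma B.2 gives the first kind of stability for every $\rho$ and reaches the second at $\rho=\sqrt d$.

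## 6 Conclusion

For a convex basin of bounded diameter, the shape of the training loss is enough to generalize. At constant accuracy and without knowledge of the location, samples and queries trade off as $n^2\log Q\asymp d$ for $\log^3d\le\log Q\le d$. WABO attains this curve as its KL radius varies.

Several cases remain open. There is a factor $\log d$ between the bounds at polynomial budgets, and we have not determined the optimal dependence on the accuracy. The lower bound does not cover mini-batch queries, or globally convex losses with unrestricted queries.

# Appendix

## A Additional Material for Section 3

We prove Proposition 3.1. Strong convexity is part of Lemma B.1(a). Write $\mu=\mu(K)$ and $q=q_{K,\mu}$. Since $\nabla\Phi_K(\mu)=0$, the same lemma gives $\mathbb E_qg=0$ and $\mathbb E_q\nabla h_K(g)=\mu$.

Consider any admissible pair $(y,g)$ with $y\in K$, and put $\bar g=g-\mathbb Eg$. Centering $g$ lowers its KL divergence from $\gamma$ by $\|\mathbb Eg\|^2/2$. Also
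$$\mathbb E\langle y-\mathbb Ey,g\rangle=\mathbb E\langle y-\mu,\bar g\rangle\le\mathbb E[h_K(\bar g)-\langle\mu,\bar g\rangle].$$
The Gibbs variational principle now gives $\mathcal W(\nu)\le\Phi_K(\mu)$ for every $\nu$ on $K$. Equality is attained by $g\sim q$ and $y=\nabla h_K(g)$. ∎

## B Technical Lemmas

The proofs are in Appendix D. In Lemmas B.1–B.4, Assumption 2.1 holds and $1\le\rho\le\sqrt d$. Two training sets are *neighbors* if they differ in one example.

**Lemma B.1.** *Let $K$ be nonempty, compact and convex, and let $q=q_{K,x}$.*

*(a) We have $\nabla\Phi_K(x)=-\tau\mathbb E_qg=\tau^2(x-\mathbb E_q\nabla h_K(g))$ and $\nabla^2\Phi_K(x)=\tau^2\mathrm{Cov}_q(g)\succeq\tau^2I$.*

*(b) If $K\subseteq U$ and $x\in U$, then $\mathbb E_q\|g\|^2\le4d$.*

**Lemma B.2.** *If $K,K'\subseteq U$ are nonempty, compact and convex with $d_H(K,K')\le\delta$, then*
$$\|\mu(K)-\mu(K')\|\le\min\Big\{2\delta\sqrt d,\ \big(4\delta D\sqrt d/\rho\big)^{1/2}\Big\}.$$

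**Lemma B.3.** *Neighbors $S,S'$ satisfy $d_H(K_S,K_{S'})\le2\kappa D/n$.*

**Lemma B.4.** *Suppose $a_S\in K_S$ for all $S$, and $\|a_S-a_{S'}\|\le D\Gamma$ for all neighbors. Then*
$$\mathbb EF(a_S)-F^*\le B+HD\Gamma,\qquad\mathbb EF(\mathrm{prox}_S(a_S))-F^*\le HD\Big(\frac5{2\sqrt n}+\Gamma\Big).$$

For the next lemma, let $\mathcal T$ be the family of $n$-element subsets of $[m]=\{1,\dots,m\}$, and put
$$k(S,T)=|T\setminus S|,\qquad L=1+\lfloor\log_2n\rfloor,\qquad s_k=\frac{1+\sqrt k/L}{20n}\quad(1\le k\le n).$$
Note that $k(S,T)=k(T,S)$ and $s_k\le1/10$.

**Lemma B.5.** *In some finite-dimensional Euclidean space $\mathcal E$ there are vectors $w_T,v_T,p_{T,z}$, for $T\in\mathcal T$ and $z\in T$, such that:*

*(a) $\|w_T\|\le\sqrt2$, $\|v_T\|=1$, $\|p_{T,z}\|\le1$ and $\langle v_T,w_S\rangle=\mathbf 1\{S=T\}$, and $\|w_S-w_T\|^2\ge2$ for $S\ne T$;*

*(b) $\sum_{z\in T}p_{T,z}=0$ and $\langle p_{T,z},w_T\rangle=0$;*

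*(c) $\langle p_{T,z},w_S\rangle\le-s_{k(S,T)}$ whenever $S\ne T$ and $z\in S\cap T$.*

**Lemma B.6** ([18, Section 4.3]). *Let a convex body $K$ be given by a membership oracle, with $\mathbb B(a,r_0)\subseteq K\subseteq\mathbb B(a,r_1)$ for known $a,r_0,r_1$. For a unit vector $u$ and $0<\epsilon<r_0$, one can find $y\in K$ with $\langle u,y\rangle\ge h_K(u)-\epsilon$ using $\mathrm{poly}(d,\log(r_1/\epsilon))$ queries.*

## C Proof of the Results in Section 4

### C.1 Proof of Theorem 4.1

Rescale so that $H=D=1$, and hence $\tau=\rho$. Let $X=\mathbb B(x_S,1)$ and $\Phi=\Phi_{K_S}$. For $x\in X$, the function $\psi_x(g)=\rho(h_{K_S}(g)-\langle x,g\rangle)$ is $2\rho$-Lipschitz. Gaussian concentration and Jensen's inequality give
$$\mathbb Ee^{2\psi_x}\le e^{2\mathbb E\psi_x+8\rho^2}\le Me^{2\Phi(x)}.$$
So the variables $e^{\psi_x(g_j)-\Phi(x)}$ are nonnegative, with mean 1 and second moment at most $M$. Their average $Y_x$ satisfies
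$$\Pr(Y_x\le1-\eta)\le e^{-N\eta^2/(2M)},\qquad\Pr(Y_x\ge1+\eta)\le\frac M{N\eta^2}.$$
The first inequality is Chernoff's bound with $e^{-t}\le1-t+t^2/2$ for $t\ge0$. The second is Chebyshev's.

By Markov's inequality, Step 1 stops early with probability at most $\eta$. Otherwise $x\mapsto\log Y_x$ is $\Lambda$-Lipschitz on $X$ with $\Lambda=\rho\sqrt{Nd/\eta}+2\rho^2$, by Lemma B.1(a). Apply the lower-tail bound on an $(\eta/\Lambda)$-net of $X$ of size at most $(3\Lambda/\eta)^d$, and the upper-tail bound at $\mu_S$. By the choice of $N$, with probability at least $1-3\eta$ the algorithm does not stop early and
$$\log Y_x\ge-3\eta\quad\text{for all }x\in X,\qquad\log Y_{\mu_S}\le\eta.$$

The objective in Step 3 is within $\eta$ of $\Phi(x)+\log Y_x$. Hence $\Phi(\tilde\mu)\le\Phi(\mu_S)+7\eta$, and strong convexity gives $\|\tilde\mu-\mu_S\|\le\sqrt{14\eta}\le1/(8\sqrt n)$. The proximal map is nonexpansive, so $\|\tilde x-\hat x_S\|\le1/(4\sqrt n)$ on this event. The distance is always at most 1, which proves the bound in expectation.

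Step 2 consists of $N$ applications of Lemma B.6, using (2). For Step 4, apply that lemma to minimize $s$ over the convex body
$$\{(x,s):x\in K_S,\ F_S(x)-F_S(x_S)+\tfrac\lambda2\|x-\tilde\mu\|^2\le s\le5\}.$$
It contains the ball of radius $1/\kappa$ about $(x_S,4)$ and has diameter at most 6. By strong convexity, accuracy $\lambda/(128n)$ in $s$ suffices. Step 3 makes no queries. Since $\log M\le8d$, the total has the stated form. ∎

### C.2 Proof of Theorem 4.2

Lemmas B.2 and B.3 give $\|\mu_S-\mu_{S'}\|\le D\Gamma$ for neighbors. Apply Lemma B.4. By Theorem 4.1, replacing $\hat x_S$ with $\tilde x$ adds at most $HD/(2\sqrt n)$ to the expected risk. ∎

### C.3 Proof of Proposition 4.3

Let $a,a'$ be the minimum-norm points of neighboring basins, and put $\delta=2\kappa D/n$. Optimality gives $\langle a,x-a\rangle\ge0$ for $x\in K_S$. By Lemma B.3, $\langle a,a'-a\rangle\ge-\delta R$. Adding the symmetric inequality gives $\|a-a'\|^2\le2\delta R$, so Lemma B.4 applies with the stated $\Gamma$.

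Lemma B.6, applied to truncated epigraphs as in C.1, computes both the minimum-norm point and the proximal step to accuracy $D/(8\sqrt n)$. ∎

### C.4 Proof of Theorem 4.4

**Step 1: the losses.** Let $\mathcal P$ be uniform on $[m]$ with $m=50n^2$. With probability at least $0.99$ the examples are distinct, and we then regard $S$ as an element of $\mathcal T$.

Take the vectors of Lemma B.5 and a matrix $G:\mathcal E\to\mathbb R^d$ with i.i.d. $\mathcal N(0,1/d)$ entries. Write $W_T=Gw_T$, $V_T=Gv_T$ and $P_{T,z}=Gp_{T,z}$. The chi-square tail bound and polarization give, for fixed $b,b'\in\mathcal E$ and $0<t<1$,
$$\Pr\big(|\langle Gb,Gb'\rangle-\langle b,b'\rangle|>t\|b\|\|b'\|\big)\le4e^{-dt^2/8}.\tag{8}$$

Call $G$ *regular* if it preserves, to within $0.01$, all inner products and squared norms of the vectors in Lemma B.5. There are at most $(n+2)m^n$ such vectors. By (7) and (8), $G$ is regular with probability at least $0.99$. In that case
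$$\|W_T\|\le1.42,\qquad\|V_T\|,\|P_{T,z}\|\le1.01,\qquad\|W_S-W_T\|^2\ge1.96\quad(S\ne T).$$

Define the compact convex sets
$$A_T=\big\{u:\ \|u\|\le1,\ \langle u,-W_T\rangle\le0.01,\ \langle u,W_{T'}-W_T\rangle\le s_{k(T,T')}/4\ \text{ for all }T'\ne T\big\}.$$
Each contains a neighborhood of 0. Put
$$f_{T,z}(x)=\langle P_{T,z},x-W_T\rangle+h_{A_T}(x-W_T),$$
$$f_z(x)=\max\Big\{\max_{T\ni z}f_{T,z}(x),\ \ \max_{T\not\ni z}\tfrac12\big(\langle V_T,x\rangle-\tfrac12\big),\ \ \tfrac12(\|x\|-2)\Big\}.$$
These losses serve for part (b). For part (a), let $\chi(x)=\min\{1,\max\{0,6-\|x\|\}\}$ and use
$$\tilde f_z=\chi f_z+(1-\chi)\Delta,\qquad\Delta(x)=\min\big\{8,\ \min_T\|x-W_T\|\big\}.$$

Suppose $G$ is regular. Then $f_z$ is convex and 3-Lipschitz, and $f_z(0)\le0.02$. The function $\tilde f_z$ is bounded and Lipschitz with universal constants, and equals $f_z$ on $\mathbb B(0,5)$. Both are at least $1.5$ where $\|x\|\ge5$. Thus both families satisfy Assumption 2.1 with $U=\mathbb B(0,5)$ and $(H,B,D)=(3,1,10)$, and both have $F^*\le0.02$.

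**Step 2: the training loss along typical rays.** Let $G$ be regular, fix $S\in\mathcal T$, and write $k=k(S,T)$. Suppose that
$$\langle P_{T,z},W_S-W_T\rangle\le-\tfrac34s_k\qquad(T\ne S,\ z\in S\cap T).\tag{9}$$
Call a unit vector $u$ *typical* if
$$\langle u,W_T-W_S\rangle\le s_k/4\qquad(T\ne S),\tag{10}$$
$$\langle u,P_{T,z}-P_{S,z}\rangle\le s_k/(2r)\qquad(T\ne S,\ z\in S\cap T),\tag{11}$$
$$|\langle u,W_S\rangle|,\ |\langle u,V_S\rangle|,\ |\langle u,P_{S,z}\rangle|\le0.001\qquad(z\in S).\tag{12}$$
Let $x=W_S+tu$ with $u$ typical and $t\ge0$. We establish four facts.

*(i) If $t\le r$, then $\frac1n\sum_{z\in S}f_z(x)=t$.*

Fix $z\in S$. By (10) and (12), $u\in A_S$. Hence $f_{S,z}(x)=t+t\langle P_{S,z},u\rangle\ge0.99t$. For any other $T\ni z$, the definition of $A_T$ gives $h_{A_T}(x-W_T)\le s_k/4+t$. With (9) and (11), this yields
$$f_{T,z}(x)-f_{S,z}(x)\le-\tfrac34s_k+\tfrac t{2r}s_k+\tfrac14s_k\le0.$$
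A set $T\not\ni z$ differs from $S$, so its term is at most $\frac12(0.01+1.01t-0.5)\le0.99t$. The last term is at most $\frac12(1.42+t-2)\le0.99t$. Therefore $f_z(x)=f_{S,z}(x)$. Average over $z\in S$ and use $\sum_{z\in S}P_{S,z}=0$.

*(ii) For every $t\ge0$, $\frac1n\sum_{z\in S}\tilde f_z(x)=\min\{t,8\}$.*

If $t\le11$ and $T\ne S$, then (10) gives $\|x-W_T\|^2\ge t^2-ts_k/2+1.96\ge t^2$. If $t>11$, then $\|x-W_T\|\ge t-2.84>8$ for every $T$. So $\Delta(x)=\min\{t,8\}$. Where $\chi(x)>0$ we have $t<7.42$, and (i) applies.

*(iii) For both families, $W_S$ is the unique training minimizer.*

The training loss vanishes at $W_S$ by (i) and (ii). For $y\ne W_S$,
$$\frac1n\sum_{z\in S}f_z(y)\ge\frac1n\sum_{z\in S}f_{S,z}(y)=h_{A_S}(y-W_S)>0.$$
The family $\tilde f_z$ agrees with $f_z$ on $\mathbb B(0,5)$ and is at least $1.5$ elsewhere.

*(iv) For both families, $F(x)\ge0.21$.*

This is clear if $\|x\|\ge5$. Otherwise $t\le6.42$, so $\langle V_S,x\rangle\ge0.98$ by (12). Then $f_z(x)\ge0.24$ for $z\notin S$, while $f_z\ge-1$ always. Since $\mathcal P(S)\le0.02$, we get $F(x)\ge0.98\cdot0.24-0.02>0.21$.

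**Step 3: the learner sees only typical rays.** Let $\sigma=10^4rn$, draw $\xi\sim\mathcal N(0,\sigma^2I/d)$ independently, and translate all the losses by $\xi$. With probability at least $0.99$ we have $\|\xi\|\le2\sigma$. Then $U=\mathbb B(\xi,5)\subseteq\mathbb B(0,R)$ by (7).

Fix $S\in\mathcal T$ and the learner's random seed. Both are independent of $(G,\xi)$. Give the learner the point $a=\xi+W_S$, and run it against a fictitious oracle. This oracle returns $\min\{\|x-a\|,8\}$ in part (a) and $\|x-a\|$ in part (b). Write the queries and the output as $a+t_iu_i$ for $i\le Q+1$, with $t_i\ge0$ and $\|u_i\|=1$, taking a fixed $u_i$ if $t_i=0$. The directions $u_i$ are functions of $a$ alone.

For fixed $b\in\mathcal E$, the pair $(Gb,a)$ is jointly Gaussian, and
$$Gb=\frac{\langle b,w_S\rangle}{\sigma^2+\|w_S\|^2}\,a+\zeta_b.$$
Here $\zeta_b$ is a centered Gaussian vector, independent of $a$, with covariance at most $\|b\|^2I/d$. Each quantity in (10)–(12) has the form $\langle u,Gb\rangle$ with $\|b\|\le3$. If $\|a\|\le3\sigma$, the first summand has norm at most $13/\sigma$, which is less than half of every threshold in (10)–(12).

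Condition on such an $a$. For a given $u_i$, each inequality in (10) or (11) fails with probability at most $e^{-cds_k^2/r^2}$. Each inequality in (12) fails with probability at most $2e^{-cd}$. Separately, Lemma B.5(b,c) and (8) show that each inequality in (9) fails with unconditional probability at most $4e^{-cds_k^2}$.

At most $(nm)^k$ sets $T$ have $k(S,T)=k$. So the probability that $\|a\|\le3\sigma$ and either (9) fails or some $u_i$ is not typical is at most
$$CnQ\Big(e^{-cd}+\sum_{k=1}^n(nm)^ke^{-cds_k^2/r^2}\Big).\tag{13}$$
We have $s_k^2\ge(1+k/L^2)/(400n^2)$ and $L\le\log_2(2n)$. Hence (7) gives
$$ds_k^2/r^2\ge C'\big(\log Q+k\log(2n)\big),$$
where $C'$ can be made as large as needed by enlarging the constant in (7). As $nm=50n^3$, the quantity (13) is then at most $0.01$.

**Step 4: conclusion.** If $G$ is regular and $\|\xi\|\le2\sigma$, then $\|a\|\le3\sigma$. Thus, with probability at least $0.96$, the examples are distinct, $G$ is regular, $\|\xi\|\le2\sigma$, (9) holds, and every $u_i$ is typical.

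On this event, (iii) shows that $a$ is the only minimizer the learner can be given. By (ii) in part (a), or by (i) and $r$-locality in part (b), every fictitious answer is correct. By induction on the queries, the real run coincides with the fictitious one. By (iv), its output has excess risk at least $0.21-0.02=0.19$.

Averaging over $(G,\xi)$ gives a fixed regular $G$ and a fixed $\xi$ with $\|\xi\|\le2\sigma$ for which this happens with probability at least $0.96$. ∎

### C.5 Proof of Theorem 4.5

Suppose $1\le n\le c\min\{R,\sqrt{d/(\log Q+\log^3d)}\}$. Then $2n\le d$, and (7) holds with $r=10$. Theorem 4.4 gives expected excess risk at least $0.96\cdot0.19>1/10$, by part (a) for the first claim and by part (b) for the second. Together with $n^*\ge1$, this proves the lower bound.

For the upper bound, take $\rho^2=\min\{d,\frac1{16}\log Q\}$, which is at least 1. By Theorem 4.2, $n=\lceil C\sqrt d/\rho\rceil=O(1+\sqrt{d/\log Q})$ samples suffice. By Theorem 4.1, the number of queries is at most $\sqrt Q\,\mathrm{poly}(d)\le Q$.

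If $R\le\sqrt d$, Proposition 4.3 also succeeds, with $O(R)$ samples and $\mathrm{poly}(d)$ queries. If $R>\sqrt d$, the first bound is already $O(R)$. Both learners are 10-local. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma B.1

Let $\psi(g)=\tau(h_K(g)-\langle x,g\rangle)$, which is convex and Lipschitz. Differentiating under the integral gives $\nabla\Phi_K=-\tau\mathbb E_qg$ and $\nabla^2\Phi_K=\tau^2\mathrm{Cov}_q(g)$. Integration by parts gives
$$\mathbb E_qg=\mathbb E_q\nabla\psi,\qquad\mathbb E_q\|g\|^2=d+\mathbb E_q\langle g,\nabla\psi\rangle.$$
The first identity yields the second formula for the gradient.

For a unit vector $u$, the variable $s=\langle u,g\rangle$ has density proportional to $e^{\bar\psi(s)-s^2/2}$ under $q$. Here $\bar\psi(s)=\log\mathbb Ee^{\psi(su+g^\perp)}$, with $g^\perp$ standard Gaussian on $u^\perp$. This function is Lipschitz, and it is convex by Hölder's inequality. Integration by parts in one dimension gives
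$$\mathrm{Var}_q(s)=1+\mathrm{Cov}_q(s,\bar\psi'(s))\ge1,$$
because $\bar\psi'$ is nondecreasing. This proves (a).

In (b) we have $\|\nabla\psi\|\le\rho$. So $\beta=(\mathbb E_q\|g\|^2)^{1/2}$ satisfies $\beta^2\le d+\rho\beta$, and $\beta\le\sqrt d+\rho\le2\sqrt d$. ∎

### D.2 Proof of Lemma B.2

For $t\in[0,1]$, let $K_t=(1-t)K+tK'\subseteq U$. Its support function is $h_K+t\varphi$, where $\varphi=h_{K'}-h_K$ satisfies $|\varphi(g)|\le\delta\|g\|$. The function $\Phi_{K_t}(x)$ is smooth in $(t,x)$ and strongly convex in $x$. So $\mu_t=\mu(K_t)\in U$ is smooth in $t$.

Differentiating $\nabla\Phi_{K_t}(\mu_t)=0$ gives $\mathrm{Cov}(g)\dot\mu_t=\mathrm{Cov}(g,\varphi)$, with moments taken under $q_{K_t,\mu_t}$. Hence $\mathrm{Var}\langle\dot\mu_t,g\rangle=\mathrm{Cov}(\langle\dot\mu_t,g\rangle,\varphi)$. By Cauchy–Schwarz and Lemma B.1,
$$\|\dot\mu_t\|^2\le\mathrm{Var}\langle\dot\mu_t,g\rangle\le\mathrm{Var}\,\varphi\le4d\delta^2.$$
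Integrating over $t$ proves the first bound.

For $x\in U$ we have $|\partial_t\Phi_{K_t}(x)|=\tau|\mathbb E_{q_{K_t,x}}\varphi|\le2\tau\delta\sqrt d$. Thus $|\Phi_K-\Phi_{K'}|\le2\tau\delta\sqrt d$ on $U$. Strong convexity gives
$$\tau^2\|\mu_0-\mu_1\|^2\le\Phi_K(\mu_1)-\Phi_K(\mu_0)+\Phi_{K'}(\mu_0)-\Phi_{K'}(\mu_1)\le4\tau\delta\sqrt d.$$
Substituting $\tau=\rho/D$ proves the second bound. ∎

### D.3 Proof of Lemma B.3

The difference $F_S-F_{S'}$ is $(2H/n)$-Lipschitz on $U$, so it varies there by at most $\epsilon=2HD/n$. For $x\in K_S$,
$$F_{S'}(x)-F_{S'}(x_{S'})\le F_S(x)-F_S(x_{S'})+\epsilon\le B+\epsilon.$$
By convexity, $x+\frac\epsilon{B+\epsilon}(x_{S'}-x)$ lies in $K_{S'}$. Its distance from $x$ is at most $D\epsilon/B=2\kappa D/n$. The same argument applies with $S$ and $S'$ exchanged. ∎

### D.4 Proof of Lemma B.4

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. For any rule $S\mapsto y_S\in U$, exchanging $z_i$ and $z_i'$ gives the identity of [9],
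$$\mathbb E[F(y_S)-F_S(y_S)]=\frac1n\sum_i\mathbb E\big[\ell(y_S;z_i')-\ell(y_{S^{(i)}};z_i')\big].$$
The right side is at most $H\sup\|y_S-y_{S'}\|$, with the supremum over neighbors. Also $\mathbb E\min F_S\le F^*$. Taking $y_S=a_S$ proves the first claim.

Let $\Psi_S=F_S+\frac\lambda2\|\cdot-a_S\|^2$. Its minimizer $y_S$ over $U$ satisfies $F_S(y_S)\le F_S(a_S)$. So $y_S\in K_S$ and $y_S=\mathrm{prox}_S(a_S)$. For neighbors, $\Psi_S-\Psi_{S'}$ is $(2H/n+\lambda D\Gamma)$-Lipschitz on $U$. Strong convexity gives
$$\lambda\|y_S-y_{S'}\|^2\le(\Psi_S-\Psi_{S'})(y_{S'})-(\Psi_S-\Psi_{S'})(y_S),$$
and therefore $\|y_S-y_{S'}\|\le2D/\sqrt n+D\Gamma$. Finally,
$$F_S(y_S)\le\Psi_S(x_S)\le\min F_S+\frac{HD}{2\sqrt n}.$$
Adding the generalization and optimization errors proves the second claim. ∎

### D.5 Proof of Lemma B.5

For $j=0,\dots,L-1$, put
$$\theta_j=\sqrt{1-2^{-j-2}},\qquad\omega_j=\tfrac15\big(2^{-j/2}+1/L\big).$$
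Then $\sum_j\omega_j\le1$. Choose two unit vectors with inner product $\theta_j$. For $A\subseteq[m]$, let $\phi_j(A)$ be the $m$-fold tensor product that uses the first vector in the positions in $A$ and the second elsewhere. Then
$$\langle\phi_j(A),\phi_j(A')\rangle=\theta_j^{|A\triangle A'|}.$$
Place different levels $j$ in orthogonal spaces, and let the $v_T$ be orthonormal and orthogonal to all of them. Define
$$w_T=v_T+\sum_j\sqrt{\omega_j}\,\phi_j(T),$$
$$p_{T,z}=\sum_j\sqrt{\frac{\omega_j}{1-\theta_j^2}}\Big(\phi_j(T\setminus\{z\})-\frac1n\sum_{z'\in T}\phi_j(T\setminus\{z'\})\Big).$$

The $n$ unit vectors $\phi_j(T\setminus\{z\})$ have pairwise inner products $\theta_j^2$. So the expression in parentheses has squared norm $(1-\theta_j^2)(1-1/n)$, and $\|p_{T,z}\|\le1$. The rest of (a) is immediate.

The expressions in parentheses sum to zero over $z\in T$. Each is orthogonal to $\phi_j(T)$, since $\langle\phi_j(T\setminus\{z\}),\phi_j(T)\rangle=\theta_j$ for every $z\in T$. This proves (b).

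For (c), let $k=k(S,T)\ge1$. The set $(T\setminus\{z'\})\triangle S$ has $2k+1$ elements for each of the $n-k$ points $z'\in S\cap T$. It has $2k-1$ elements for each of the $k$ points $z'\in T\setminus S$. Therefore, for $z\in S\cap T$,
$$\langle p_{T,z},w_S\rangle=-\frac kn\sum_j\omega_j\,\theta_j^{2k-1}\sqrt{1-\theta_j^2}.$$
Every term of the sum is positive. Keep the level with $2^j\le k<2^{j+1}$, for which
$$\theta_j^{2k-1}\ge1-k2^{-j-2}\ge\tfrac12,\qquad\sqrt{1-\theta_j^2}\ge\frac1{2\sqrt k},\qquad\omega_j\ge\frac15\Big(\frac1{\sqrt k}+\frac1L\Big).$$
It follows that $\langle p_{T,z},w_S\rangle\le-(1+\sqrt k/L)/(20n)=-s_k$. ∎
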